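# Black-Box Progress Measures in Constant Symbolic Space on Graphs of Bounded Out-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Dvořák, Henzinger and Svozil gave a set-based symbolic algorithm that computes an arbitrary progress measure, supplied as a black box. With $n$ vertices and a set $\mathcal W$ of ranks, it uses $O(n|\mathcal W|)$ one-step operations and stores $O(n)$ sets. Their reduction of this space, and the later one of Jurdziński, Morvan and Thejaswini, are specific to parity games. We ask how many sets the black box itself needs. (1) On game graphs of out-degree at most $\Delta$, and for every fixed $\varepsilon>0$, every progress measure can be computed deterministically with $O(\log\Delta)$ sets and $\Delta^{O(1)}n^{3+\varepsilon}$ symbolic operations, whatever the size of $\mathcal W$. In particular, parity games of bounded out-degree can be solved with constantly many sets and polynomially many symbolic operations. The algorithm builds the bisimulation quotient in non-symbolic memory and evaluates the progress measure there. (2) The original algorithm creates sets only by union, intersection and the controllable predecessor of one player. For a suitable progress measure with $O(n)$ ranks, every deterministic algorithm of this kind needs $\Omega(n/\log^2 n)$ sets, even for bounded out-degree and with unlimited time and non-symbolic memory.

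## 1 Introduction

In this work we study the number of sets that a symbolic algorithm must store in order to compute a progress measure.

*Progress measures as a black box.* A progress measure algorithm gives every vertex of a game graph a rank from a finite total order $\mathcal W$. It raises the ranks by a monotone function $\mathit{lift}$ until they reach the least fixed point. Suitable choices of $(\mathcal W,\mathit{lift})$ solve parity games [14, 17, 18] and energy games [5]. Chatterjee, Dvořák, Henzinger and Svozil [9] showed that a single symbolic algorithm handles every choice.

*Symbolic resources.* A set-based symbolic algorithm sees the graph only through basic set operations and the predecessor operation. It cannot name or pick a vertex. Its resources are the number of these *symbolic operations* and its *symbolic space*, the number of sets it stores at one time. Ordinary computation and memory are allowed and are accounted for separately.

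*Previous results.* Let $n$ be the number of vertices and $d$ the number of priorities.

- *Arbitrary progress measures.* The black box algorithm of [9] uses $O(n|\mathcal W|)$ one-step operations, $O(dn|\mathcal W|)$ basic set operations and $O(n)$ sets. It is noted there that a ranking can be encoded in $\log|\mathcal W|$ sets. Another route, which we regard as folklore, is to compute the bisimulation quotient (cf. [4]) while storing the number of each block in binary. This takes polynomially many operations and $O(\log n)$ sets.
- *Parity games.* Fixpoint iteration can be run with constantly many sets, but takes exponentially many operations (cf. [21]). The algorithm of [7] uses $O(n^{d/3+1})$ operations and $O(n)$ sets. With quasi-polynomially many operations, $O(d\log n)$ sets suffice by [9], and $O(\log d)$ sets suffice by Jurdziński, Morvan and Thejaswini [19].

*Questions.* The logarithmic bounds all come from writing a number in binary on each vertex: a rank, a block number or a recursion depth. They do not improve when every vertex has just two successors. The decoding also uses set difference, which the black box algorithm of [9] never needs. This suggests two questions that, to our knowledge, have not been considered.

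- *Question 1.* Can an arbitrary progress measure be computed efficiently with too few sets to write down such numbers?
- *Question 2.* Can the symbolic space of the black box be reduced substantially using only the operations of the original algorithm?

*Our contributions.* We answer Question 1 positively for graphs of small out-degree, and Question 2 negatively.

- For out-degree at most $\Delta$ and fixed $\varepsilon>0$, we compute the bisimulation quotient, and from it any progress measure, with $O(\log\Delta)$ sets and $\Delta^{O(1)}n^{3+\varepsilon}$ symbolic operations (Theorems 1 and 2). The number of sets is independent of $n$, $d$ and $|\mathcal W|$.
- Call an algorithm *one-sided* if it creates sets only by union, intersection and the controllable predecessor of the rank-maximizing player. We construct progress measures with $11$ priorities and $O(n)$ ranks for which deterministic one-sided algorithms need $\Omega(n/\log^2n)$ sets on graphs of out-degree at most $8$ (Theorem 3).

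Thus the $O(n)$ bound of [9] is nearly optimal among one-sided algorithms. On the same hard instances, set difference brings the space down to a constant. Table 1 compares the bounds.

**Table 1.** Set-based symbolic algorithms.

| reference | problem | symbolic operations | symbolic space |
|---|---|---|---|
| [9] | parity games | $n^{O(\log d)}$ | $O(d\log n)$ |
| [19] | parity games | quasi-polynomial | $O(\log d)$ |
| [9] | black box, one-sided | $O(dn\lvert\mathcal W\rvert)$ | $O(n)$ |
| folklore | black box | polynomial in $n$ | $O(\log n)$ |
| Thm. 2 | black box, out-degree $\le\Delta$ | $\Delta^{O(1)}n^{3+\varepsilon}$ | $O(\log\Delta)$ |
| Thm. 3 | black box, one-sided, out-degree $\le 8$ | unlimited | $\Omega(n/\log^2n)$ |

*Scope.* Our upper bound improves on $O(\log n)$ sets when $\Delta=n^{o(1)}$ and never exceeds it. Building the quotient takes $O(\Delta n\log n)$ words of non-symbolic memory, compared with $O(n)$ entries for the search tree of [9]. Evaluating the progress measure on the quotient adds the non-symbolic cost of an explicit algorithm. The lower bound concerns the black box problem and says nothing about parity games.

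*Other related works.* Jha and Chalasani [16] evaluate nested fixpoints with polynomially many queries, in a model where the vertices have names and any set can be queried. They leave open a version that limits both the sets and the control memory, which we do not settle. Polynomial-time explicit algorithms for parity games have recently been reported (see [10]), but we do not use them. The lower bounds of [8] concern symbolic operations rather than symbolic space.

Our proofs build on several known ideas. Computing on registers that are already in use goes back to Ben-Or and Cleve [3] and underlies catalytic computation [6]. Cook and Mertz [11] cancel unknown register contents by summing over field elements. Bassino, David and Nicaud [2] show by an acyclicity argument that, for random final states, Moore's algorithm on a deterministic automaton takes logarithmically many rounds on average. Lemmas 4 and 5 adapt this idea to branching systems whose states are only partly known. The lower bound uses the connection between difference-free operations and simulation [15], and the pebbling bound of Paul, Tarjan and Celoni [20]. Its conjunction gadget resembles that of [1], and its edge subdivision is in the spirit of [13].

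## 2 Preliminaries

We follow the notation of [9]. Logarithms are to base two.

### 2.1 Basic Definitions

*Game graphs.* A game graph consists of a directed graph $(V,E)$, a partition $V=V_{\mathcal E}\cup V_{\mathcal O}$ between two players, and priorities $\alpha:V\to C=\{0,\dots,d-1\}$. Let $V_c=\alpha^{-1}(c)$, and let $\mathit{Out}(v)\ne\emptyset$ be the set of successors of $v$. The *label* of a vertex is the pair of its owner and its priority.

The algorithm is given $n=|V|$ and a bound $\Delta$ on the out-degree, with $2\le\Delta\le n$. In-degrees are arbitrary. We assume $d\le n$, as unused priorities can be discarded.

*Progress measures.* Fix a player $z$ with opponent $\bar z$, a finite total order $(\mathcal W,\preceq)$ with maximum $\top$, and a function $\mathit{lift}:\mathcal W\times C\to\mathcal W$ that is monotone in its first argument. For $f:V\to\mathcal W$, let $\mathit{best}(f,v)$ be the maximum of $f$ on $\mathit{Out}(v)$ if $v\in V_z$, and the minimum otherwise. The *progress measure* $\rho$ is the least solution of
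$$\rho(v)=\mathit{lift}(\mathit{best}(\rho,v),\alpha(v))\qquad(v\in V).\tag{1}$$
The *black box problem* is to output $S_{\succeq r}=\{v:\rho(v)\succeq r\}$ for a given $r$, in particular $S_\top$.

### 2.2 Symbolic Model of Computation

The sets $\emptyset$, $V$, $V_{\mathcal E}$, $V_{\mathcal O}$ and $V_c$ are read-only inputs and do not count as symbolic space. An algorithm is a deterministic RAM with additional set variables. It may apply $\cup,\cap,\setminus$, the tests $\subseteq,=$, and the one-step operation
$$\mathit{Pre}(S)=\{v:\mathit{Out}(v)\cap S\ne\emptyset\}.$$
These operations can express the controllable predecessor
$$\mathit{CPre}_z(S)=\{v\in V_z:\mathit{Out}(v)\cap S\neq\emptyset\}\cup\{v\in V_{\bar z}:\mathit{Out}(v)\subseteq S\}.$$

An algorithm is *one-sided* if it creates sets only by $\cup$, $\cap$ and $\mathit{CPre}_z$. It may still copy sets and use both tests. Algorithm 1 of [9] is one-sided.

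### 2.3 Colourings and Bisimulation

A *colouring* is a map $\chi:V\to\{0,\dots,2^k-1\}$, stored bitwise in $k$ sets. We define equivalence relations $\approx_j^\chi$ as follows.

- $u\approx^\chi_0v$ if $u$ and $v$ have the same label and the same colour.
- $u\approx^\chi_{j+1}v$ if $u\approx^\chi_0v$ and the sets $\mathit{Out}(u)$ and $\mathit{Out}(v)$ meet the same classes of $\approx_j^\chi$.

Let $Q_j^\chi$ be the partition into classes of $\approx_j^\chi$. By induction, $Q^\chi_{j+1}$ refines $Q^\chi_j$. For $D\in Q^\chi_{j+1}$, let $\mathit{succ}(D)\subseteq Q_j^\chi$ consist of the classes met by $\mathit{Out}(v)$ for $v\in D$. It has at most $\Delta$ elements.

For a constant colouring we write $\sim_j$ instead of $\approx^\chi_j$. These relations stabilize at *bisimilarity* ${\sim}={\sim_{n-1}}$. The *quotient* has the $\sim$-classes as vertices, with the inherited labels and edges.

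A colouring is *invariant* if it is constant on $\sim$-classes. In that case every class of $Q_j^\chi$ is a union of $\sim$-classes, by induction on $j$. If in addition $Q_j^\chi=Q_{j+1}^\chi$, then $\approx_j^\chi$ is a bisimulation and hence equals $\sim$.

## 3 A Black Box Algorithm with $O(\log\Delta)$ Sets

*Key Idea.* We compute $\sim_0,\sim_1,\sim_2,\dots$ in turn. The relation $\sim_t$ may have $n$ classes, so we cannot store it. Instead we store a colouring with $\Delta^{O(1)}$ colours, chosen so that the labels and colours within $h=O(\log n/\log\Delta)$ steps of a vertex determine its $\sim_t$-class. A class of $Q_h^\chi$ can be rebuilt on demand with $\Delta^{O(h)}$ operations and $O(\log\Delta)$ sets. After each refinement step we choose a new colouring, which brings the required depth back to $h$.

*Parameters.* Let $\beta\ge1$ be a constant integer, to be chosen later. Put
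$$k=\lceil(2\beta+2)\log\Delta\rceil,\qquad q=2^k,\qquad h=\left\lceil\frac{\log n}{\beta\log\Delta}\right\rceil .$$
By Bertrand's postulate there is a prime $p$ with $\Delta+2<p\le4\Delta$.

### 3.1 Rebuilding a Class

*Counters.* A *counter* is a function $R:V\to\mathbb Z_p$, stored bitwise in $\lceil\log(p+1)\rceil$ sets. We use two primitives:

- Compute the set $\{R=a\}$ for a given $a$.
- Increment $R$ on a given set. This is ripple-carry addition, followed by clearing all bits on the vertices that reached $p$.

Each takes $O(\log p)=O(k)$ basic set operations and $O(1)$ temporary sets.

We keep three counters $R_1,R_2,R_3$ and a colouring $\chi$. We say that a set $X$ *has cost* $T$ if, for each counter, there is a procedure with at most $T$ symbolic operations that adds the indicator function $1_X$ to that counter and restores the other two. The procedure must work for all initial contents of the counters.

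In the procedures below, no temporary set is kept across a call to a subprocedure. Nested calls therefore need no additional symbolic space.

**Lemma 1.** *Let $X,X_1,\dots,X_\ell$ have cost $T\ge k$, where $\ell<p$. Then each of $V\setminus X$, $X_1\cup\dots\cup X_\ell$ and $\mathit{Pre}(X)$ has cost $O(p^4T)$.*

*Proof.* By symmetry it suffices to add to $R_1$. For the complement, add $1_X$ to $R_1$ exactly $p-1$ times and then increment $R_1$ on $V$.

The other two cases use a *zero test*. Let $P$ be a routine that adds a function $x:V\to\mathbb Z_p$ to a counter $R$ and restores the others. For a second counter $R'$, consider the loop
$$\text{repeat $p$ times: run $P$, then increment $R'$ on }\{R=0\}.$$
Suppose that $x$ is the same in all $p$ runs. Then $R$ is restored at the end. If $x(v)\ne0$, then $R(v)$ takes every value once, so $R'(v)$ is incremented once. If $x(v)=0$, then $R'(v)$ is incremented $0$ or $p$ times. Hence the loop adds the indicator function of $\{x\ne0\}$ to $R'$.

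For the union, let $P$ add $1_{X_1}+\dots+1_{X_\ell}$ to $R_2$, and apply the zero test with $R'=R_1$. As $\ell<p$, the sum is non-zero exactly on the union.

For the predecessor, let $\tau$ be the initial content of $R_3$. For $a\in\{0,\dots,\Delta-1\}$, let $P_a$ be the routine
$$\text{repeat $p$ times: add $1_X$ to $R_3$, then increment $R_1$ on }\mathit{Pre}(\{R_3=a\}).$$
It restores $R_2$ and $R_3$, and it adds to $R_1$ the function
$$y_a(v)=\bigl|\{j\in\mathbb Z_p:\ \tau(w)+j\cdot1_X(w)=a\text{ for some }w\in\mathit{Out}(v)\}\bigr|\bmod p .$$

We claim that $v\in\mathit{Pre}(X)$ if and only if $y_a(v)\ne0$ for some $a$. If $v$ has no successor in $X$, the condition does not depend on $j$, so every count is $0$ or $p$. Otherwise at most $\Delta-1$ successors of $v$ lie outside $X$, and some $a\in\{0,\dots,\Delta-1\}$ differs from $\tau(w)$ for all of them. For this $a$, the successors outside $X$ contribute no $j$, and each successor in $X$ contributes exactly one. The count therefore lies between $1$ and $\Delta<p$. This proves the claim.

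The function $y_a$ depends on $\tau$, but not on the contents of $R_1$ and $R_2$. We may therefore apply the zero test to $P_a$ with $R'=R_2$. Doing so for every $a$ gives a routine that adds
$$x(v)=|\{a:y_a(v)\neq0\}|\le\Delta$$
to $R_2$ and restores $R_1$ and $R_3$. Again $x$ does not depend on $R_1$ or $R_2$. A final zero test, with $R'=R_1$, adds $1_{\mathit{Pre}(X)}$ to $R_1$. In total there are $\Delta p^3$ calls to the procedure for $X$ and $O(\Delta p^3)$ primitives and one-step operations. ∎

*Tables.* The *table of depth $J$* is a non-symbolic list of the classes of $Q_0^\chi,\dots,Q_J^\chi$. It records the label and colour of each class. For $D\in Q^\chi_{j+1}$ it also records $\mathit{succ}(D)$ and the class of $Q^\chi_j$ that contains $D$.

**Lemma 2.** *Given the table of depth $J\geq0$, any class of $Q_J^\chi$ can be computed with $O(k)\cdot\Delta^{O(J)}$ symbolic operations and $O(\log\Delta)$ sets besides $\chi$.*

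*Proof.* A class of $Q^\chi_0$ is an intersection of $k+2$ available sets or their complements, so it has cost $O(k)$. Let $D\in Q^\chi_{j+1}$ lie in $A\in Q^\chi_0$. A vertex is outside $D$ if and only if it is outside $A$, or lacks a successor in some class of $\mathit{succ}(D)$, or has a successor outside these classes. Writing $\overline X$ for $V\setminus X$, we have
$$\overline D=\overline A\ \cup\bigcup_{B\in\mathit{succ}(D)}\overline{\mathit{Pre}(B)}\ \cup\ \mathit{Pre}\Bigl(\,\overline{\textstyle\bigcup_{B\in\mathit{succ}(D)}B}\,\Bigr).$$
Thus $D$ is obtained by five nested levels of the operations of Lemma 1, and every union has at most $\Delta+2<p$ terms. The cost grows by a factor $\Delta^{O(1)}$ from $j$ to $j+1$. To obtain the class itself, clear $R_1$, add the indicator function of the class, and read off $\{R_1=1\}$. ∎

**Lemma 3.** *The table of depth $J\ge1$ can be computed with $n^2k\Delta^{O(J)}$ symbolic operations and $O(\log\Delta)$ sets besides $\chi$.*

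*Proof.* We list $Q_j^\chi$ for $j=0,\dots,J$. A set $U$, initially $V$, holds the union of the classes of $Q^\chi_j$ not yet found. While $U\ne\emptyset$, put $X\gets U$. With $O(d+k)$ operations, restrict $X$ to one label and one colour so that it stays non-empty.

If $j>0$, go through the classes $B\in Q^\chi_{j-1}$, computing each by Lemma 2. Whenever $X\cap\mathit{Pre}(B)\neq\emptyset$, record $B$ and put $X\gets X\cap\mathit{Pre}(B)$.

At the end, $X$ is a non-empty union of classes of $Q_j^\chi$. Its vertices agree in label and colour, and for $j>0$ they have successors in exactly the recorded classes. So $X$ is a single class. For $j>0$, a second pass through $Q^\chi_{j-1}$ finds the class containing it. We then remove $X$ from $U$. Each level uses Lemma 2 at most $2n^2$ times. ∎

### 3.2 Recolouring

Let $Q$ be a partition of $V$. The *trace* of a walk $v_0,\dots,v_h$ is the sequence of the classes of $Q$ that contain its vertices. Two traces $(B_0,\dots,B_h)$ and $(B'_0,\dots,B'_h)$ are *independent* if the multigraph on $Q$ with the $h+1$ edges $\{B_i,B_i'\}$ is a forest. Here loops and parallel edges count as cycles.

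A map $\varphi:Q\to\{0,\dots,q-1\}$ is *separating* if every two independent traces satisfy $\varphi(B_i)\ne\varphi(B'_i)$ for some $i$.

**Lemma 4.** *A separating map for $Q=Q^\chi_{h+1}$ exists. It can be computed from the table of depth $2h+1$ in polynomial time, without symbolic operations.*

*Proof.* Consider the sequences $(D_0,\dots,D_h)$ with $D_i\in Q^\chi_{2h+1-i}$ and $D_{i+1}\in\mathit{succ}(D_i)$. Every walk follows such a sequence. Conversely, every such sequence is followed by a walk, because every vertex of $D_i$ has a successor in $D_{i+1}$. Replacing each $D_i$ by the class of $Q$ that contains it therefore enumerates the traces. There are at most $n\Delta^h$ sequences.

Choose $\varphi$ uniformly at random. All edges of a forest with $h+1$ edges are monochromatic with probability $q^{-(h+1)}$. Hence the expected number of pairs of sequences whose traces are independent and equally coloured is at most
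$$n^2\Delta^{2h}q^{-(h+1)}\le n^2\Delta^{-2\beta h}/q\le1/q<1 .$$

We fix the colours one class at a time, without increasing the conditional expectation. For one pair, the conditional probability is a product over the trees of its forest. A tree with two different fixed colours contributes $0$. Any other tree, with $u$ uncoloured classes, contributes $q^{-u}$ if it contains a fixed colour and $q^{-(u-1)}$ otherwise. Since $\Delta^h\le\Delta n$ and $q\le2\Delta^{2\beta+2}$, this takes polynomial time. ∎

The next lemma shows that a separating map preserves the progress made so far. Its depth bound $h$ does not depend on $t$, and $Q$ need not be a bisimulation.

**Lemma 5.** *Suppose that $Q$ refines $\sim_t$ and that $\varphi$ is separating for $Q$. Let $\chi'$ give each vertex the colour that $\varphi$ gives its class. Then $Q_h^{\chi'}$ refines $\sim_t$.*

*Proof.* For $u\not\sim v$ let $\sigma(u,v)=\min\{s:u\not\sim_sv\}$. Suppose that $u_0\approx_h^{\chi'}v_0$ and $\sigma(u_0,v_0)\le t$. We construct walks $u_0,\dots,u_h$ and $v_0,\dots,v_h$ such that $u_i\approx^{\chi'}_{h-i}v_i$ and the numbers $s_i=\sigma(u_i,v_i)$ strictly decrease.

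Let $i<h$. The vertices $u_i$ and $v_i$ have the same label, so $s_i\ge1$. Hence one of them, say $u_i$, has a successor $u_{i+1}$ that is not $\sim_{s_i-1}$-equivalent to any successor of $v_i$. Since $u_i\approx^{\chi'}_{h-i}v_i$, some successor $v_{i+1}$ of $v_i$ satisfies $u_{i+1}\approx^{\chi'}_{h-i-1}v_{i+1}$. Then $s_{i+1}\le s_i-1$, as required.

The two walks have the same colours. As $\varphi$ is separating, their traces are not independent, so their multigraph has a cycle. Let $i$ be the largest index of an edge on this cycle. Every class of $Q$ lies inside a $\sim_{s_i}$-class, because $s_i\le t$. Every other edge $j$ of the cycle has $s_j>s_i$, and thus $u_j\sim_{s_i}v_j$. Following the rest of the cycle from the class of $u_i$ to the class of $v_i$ gives $u_i\sim_{s_i}v_i$. This contradicts the definition of $s_i$. ∎

### 3.3 The Algorithm

*Algorithm Description.* Algorithm 1 alternates between listing the classes of the current colouring and replacing that colouring. Only the $k$ sets of $\chi$ are carried from one iteration to the next.

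> **Algorithm 1: Quotient by Recolouring**
>
> 1. Let $\chi$ be constant.
> 2. Compute the table of depth $2h+1$ (Lemma 3).
> 3. If $|Q^\chi_h|=|Q^\chi_{h+1}|$, return $\chi$ and the table.
> 4. Compute a separating map $\varphi$ for $Q_{h+1}^\chi$ (Lemma 4).
> 5. Start with $k$ empty sets for $\chi'$. For each $B\in Q^\chi_{h+1}$, compute $B$ (Lemma 2) and add it to the sets given by the $1$-bits of $\varphi(B)$.
> 6. Put $\chi\gets\chi'$ and go to Line 2.

#### 3.3.1 Correctness

**Invariant 1.** *At the start of iteration $t=0,1,\dots$, the colouring $\chi$ is invariant and $Q_h^\chi$ refines $\sim_t$.*

**Proposition 1 (Correctness).** *Algorithm 1 stops within $n$ iterations. When it stops, $Q_h^\chi$ is the partition into $\sim$-classes, and the table describes the quotient.*

*Proof.* Invariant 1 clearly holds for $t=0$. Suppose that it holds for $t$. If $u\approx^\chi_{h+1}v$, then $u$ and $v$ have the same label. Their successors meet the same classes of $Q_h^\chi$, and hence the same $\sim_t$-classes. So $Q^\chi_{h+1}$ refines $\sim_{t+1}$, and by Lemma 5 so does $Q_h^{\chi'}$. The colouring $\chi'$ is constant on the classes of $Q^\chi_{h+1}$, which are unions of $\sim$-classes. It is therefore invariant.

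If iteration $n-1$ is reached, both $\approx_h^\chi$ and $\approx_{h+1}^\chi$ equal $\sim$, so the test in Line 3 succeeds. Whenever the test succeeds, $Q_h^\chi=Q_{h+1}^\chi$, and this is the partition into $\sim$-classes by Section 2.3. The table entries for $Q^\chi_{h+1}$ give the labels and edges of the quotient. ∎

#### 3.3.2 Symbolic Resources

**Proposition 2.** *There is an absolute constant $c$ such that Algorithm 1 uses $O(k\Delta^{3c}n^{3+2c/\beta})$ symbolic operations and $O(\beta\log\Delta)$ sets. For fixed $\beta$, it takes polynomial non-symbolic time and $O(\Delta n\log n)$ words of non-symbolic memory.*

*Proof.* By Lemmas 2 and 3, an iteration takes $O(n^2k\Delta^{c(2h+1)})$ operations for some absolute constant $c$. There are at most $n$ iterations, and $\Delta^{2h+1}\le\Delta^3n^{2/\beta}$. The algorithm stores two colourings, three counters and $O(1)$ further sets.

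The table takes $O(\Delta nh)$ words, and the recursion in Lemma 2 takes $O(h)$ words. In Lemma 4 the pairs of sequences can be enumerated without storing them. After scaling by $q^{h+1}$, the expectations are integers with $O(\beta\log n)$ bits. ∎

Propositions 1 and 2 with $\beta=\lceil2c/\varepsilon\rceil$ give the first theorem.

**Theorem 1.** *Fix $\varepsilon>0$. The bisimulation quotient of a game graph with $n$ vertices and out-degree at most $\Delta$ can be computed deterministically with $O(\log\Delta)$ symbolic space and $O(\Delta^{O(1)}n^{3+\varepsilon})$ symbolic operations. Any union of its classes can then be output within the same bounds. The computation takes polynomial non-symbolic time and $O(\Delta n\log n)$ words of non-symbolic memory.*

**Theorem 2.** *Fix $\varepsilon>0$. For every $(\mathcal W,\mathit{lift})$, the black box problem on game graphs of out-degree at most $\Delta$ can be solved with $O(\log\Delta)$ symbolic space and $O(\Delta^{O(1)}n^{3+\varepsilon})$ symbolic operations. The non-symbolic cost is that of Theorem 1 plus one explicit computation of the progress measure on the quotient. In particular, parity games of bounded out-degree can be solved with $O(1)$ sets and $O(n^{3+\varepsilon})$ symbolic operations.*

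*Proof.* Iterate equation (1) simultaneously at all vertices, starting from the minimum rank, both on the graph and on its quotient. By induction, at every step each vertex has the same rank as its class. So $\rho$ can be computed on the quotient without symbolic operations, and $S_{\succeq r}$ is a known union of classes. Theorem 1 outputs it. For parity games, use the ordered progress measure, for which $S_\top$ is the winning set of player $\mathcal E$ ([14], as recalled in [9]). ∎

**Remark 1.** Every set that the algorithm creates is a union of bisimulation classes. Its run on a graph therefore mirrors its run on the quotient. Hence $n$ and $\Delta$ only have to bound the size and the out-degree of the quotient. With such bounds given, both theorems also apply to infinite game graphs with a finite quotient.

## 4 A Lower Bound for One-Sided Algorithms

*Key Idea.* We build a game in which every set that a one-sided algorithm can create is upward closed in an order of constant width. Such a set separates only constantly many neighbouring pairs of vertices. The pairs correspond to the nodes of a directed acyclic graph (DAG), and new pairs can be separated only according to the rules of the pebble game.

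### 4.1 Ordered DAGs

*Pebbling.* The pebble game on a DAG $H$ starts with no pebbles. A pebble may be placed on a node if all its predecessors carry pebbles, and it may be removed at any time. Let $\mathrm{peb}(H,t)$ be the least number of simultaneous pebbles that suffices to place one on $t$.

Paul, Tarjan and Celoni [20] proved that, for infinitely many $\nu$, some DAG with $\nu$ nodes and in-degree at most two has a node that needs $\Omega(\nu/\log\nu)$ pebbles.

A DAG on $\{0,\dots,N-1\}$ is *$\kappa$-ordered* if $0$ is its only source and there are strictly increasing partial maps $g_1,\dots,g_\kappa$ such that the predecessors of each node $t$ are exactly the defined values $g_i(t)$. We write $I(t)=\{i:g_i(t)\text{ is defined}\}$. The numbering need not be topological.

**Lemma 6.** *For infinitely many $N$ there is a $6$-ordered DAG $H$ with $N$ nodes and a node $t^*$ with $\mathrm{peb}(H,t^*)=\Omega(N/\log^2N)$.*

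*Proof.* Take a DAG of [20] on $\{1,\dots,\nu\}$ with its hard node $t^*$. Add a node $0$ with an edge to every source, and call the result $H_0$. It has $\Theta(\nu)$ edges.

Let $\ell=\lceil\log(\nu+1)\rceil$. Let $E_0$ be the list of edges sorted by tail. For $j=1,\dots,\ell$, obtain $E_j$ by stably sorting $E_{j-1}$ on the $j$-th least significant bit of the head. This is radix sort, so $E_\ell$ is sorted by head.

The nodes of $H$ are, in order, the nodes of $H_0$ and then the entries of $E_0,\dots,E_\ell$. Thus $N=\Theta(\nu\log\nu)$. The maps are as follows.

- $g_1$ sends the first entry of $E_0$ with tail $u$ to the node $u$. The map $g_2$ sends every other entry of $E_0$ to the entry before it.
- For $j\ge1$, the entry of an edge in $E_j$ is sent to its entry in $E_{j-1}$. This is done by $g_3$ if the $j$-th bit of the head is $0$, and by $g_4$ otherwise.
- $g_5$ and $g_6$ send a node of $H_0$ to the entries in $E_\ell$ of its first and second incoming edge, where these exist.

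The maps $g_3,g_4$ are strictly increasing because the sorts are stable. The other four are strictly increasing because $E_0$ and $E_\ell$ are sorted. Every entry has a unique predecessor, and following predecessors leads to the tail of its edge. So $H$ is acyclic and $0$ is its only source.

Project every entry to the tail of its edge, and every node of $H_0$ to itself. Placing a pebble on an entry does not change the projection of the pebbled set. When a pebble is placed on a node of $H_0$, all its predecessors in $H_0$ are in the projection. Thus a pebbling of $H$ projects to a pebbling of $H_0$, and $\mathrm{peb}(H,t^*)=\Omega(\nu/\log\nu)$. ∎

### 4.2 The Construction

Let $H$ be $\kappa$-ordered with $N$ nodes, and let $t^*$ be a node. Put $J(t)=I(t)$ for $t>0$ and $J(0)=\{1\}$. Below, $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise.

*The games.* We define two games $\Gamma_0,\Gamma_1$ with the following vertices and edges.

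- Vertices $m_s$ for $0\le s<2N$. The only successor of $m_{2t}$ is $x_{t,0}$. The successors of $m_{2t+1}$ are the $x_{t,j}$ with $j\in J(t)$.
- Vertices $a^i_s$ for $1\le i\le\kappa$ and $0\le s<2N$. The only successor of $a_s^i$ is $m_s$.
- Vertices $e_0$ and $e_1$, each with the only successor $e_0$.
- Vertices $x_{t,j}$ for $0\le t<N$ and $j\in\{0\}\cup J(t)$. Each has an edge to $e_0$, and each except $x_{0,0}$ has an edge to $e_1$. For every $i\in I(t)$ it has an edge to $a^i_{2g_i(t)+[i=j]}$. For every $i\notin I(t)$ it has an edge to $a^i_{2g_i(t')+1}$, where $t'$ is the largest node below $t$ with $i\in I(t')$, if there is one.
- A vertex $y$, whose only successor in $\Gamma_b$ is $m_{2t^*+b}$. This edge is the only difference between the games.

Player $\bar z$ owns the $m$-vertices and player $z$ owns all others. There is one priority for the $m$-vertices, one for the $x$-vertices, one for the $a^i$-vertices for each $i$, and one for each of $e_0,e_1,y$. So there are $\kappa+5$ priorities, the out-degree is at most $\kappa+2$, and $n=\Theta(N)$ for constant $\kappa$.

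*The progress measure.* Let $\mathcal W=\{0,\dots,2N-1,\top\}$. A sum that exceeds $2N-1$ or involves $\top$ is read as $\top$. The function $\mathit{lift}$ adds $1$ at $e_1$, adds $2N-2t^*-1$ at $y$, and is the identity at $e_0$, the $m$-vertices and the $x$-vertices. At the $a^i$-vertices it is any monotone map $L_i:\mathcal W\to\mathcal W$ with
$$L_i(2g_i(t)+b)=2t+b\qquad\text{whenever }i\in I(t)\text{ and }b\in\{0,1\}.\tag{2}$$
Such a map exists because $g_i$ is strictly increasing.

**Lemma 7.** *The vertex $y$ belongs to $S_\top$ in $\Gamma_1$, but not in $\Gamma_0$.*

*Proof.* It suffices to show that $\rho(m_s)=s$ for all $s$. We may ignore $y$, which has no incoming edge. Put
$$f(e_b)=b,\qquad f(m_s)=s,\qquad f(a^i_s)=L_i(s),\qquad f(x_{t,j})=2t+[j\ne0].$$
We check that $f$ solves (1). This is immediate except at $x_{t,j}$ with $t>0$. There $I(t)\neq\emptyset$, and by (2) the successor for $i\in I(t)$ has value $2t+[i=j]$. All other successors have value at most $2t-1$. So $f$ is a solution and $\rho\preceq f$.

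For the converse, we show $\rho(x_{t,j})\succeq2t+[j\ne0]$, and hence $\rho(m_{2t+b})\succeq2t+b$, along a topological order of $H$. For $t=0$, use the edge from $x_{0,1}$ to $e_1$. For $t>0$, take $i=j$ if $j\neq0$, and any $i\in I(t)$ otherwise. By the induction hypothesis for $g_i(t)$ and by (2), the $a^i$-successor of $x_{t,j}$ has rank at least $2t+[j\neq0]$. ∎

### 4.3 Symbolic Space

Let $\sqsubseteq$ be the partial order with the following non-trivial relations:

- $m_s\sqsubseteq m_{s'}$ and $a^i_s\sqsubseteq a^i_{s'}$ if $s<s'$;
- $x_{t,j}\sqsubseteq x_{t',j'}$ if $t<t'$, or if $t=t'$ and $j=0$.

**Lemma 8.** *In either game, every set created by a one-sided algorithm is upward closed for $\sqsubseteq$.*

*Proof.* Comparable vertices have the same label, so the input sets are upward closed. Unions and intersections preserve this property. For $\mathit{CPre}_z$ there are three cases.

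If $s<s'$, the successor of $a^i_s$ lies below the successor of $a^i_{s'}$.

If $s<s'$, every successor of $m_s$ lies below every successor of $m_{s'}$. So an upward closed set that contains $\mathit{Out}(m_s)$ also contains $\mathit{Out}(m_{s'})$.

If $x_{t,j}\sqsubseteq x_{t',j'}$, we claim that every successor of $x_{t,j}$ is at most some successor of $x_{t',j'}$. This is clear for $e_0$ and $e_1$, and also when $t=t'$. Let $t<t'$ and suppose that $x_{t,j}$ has an $a^i$-successor. Its index is at most $2g_i(u)+1$, where $u$ is the largest node with $u\le t$ and $i\in I(u)$. Since $g_i$ is strictly increasing, $x_{t',j'}$ has an $a^i$-successor of index at least $2g_i(u)+1$. ∎

**Proposition 3.** *A one-sided algorithm with $K$ set variables that is correct on both $\Gamma_0$ and $\Gamma_1$ satisfies $(2\kappa+1)K+1\ge\mathrm{peb}(H,t^*)$.*

*Proof.* The *$t$-pairs* are $(m_{2t},m_{2t+1})$, the pairs $(a^i_{2t},a^i_{2t+1})$, and the pairs $(x_{u,0},x_{u,i})$ with $g_i(u)=t$. A set *cuts* a pair if it contains the second vertex but not the first. Let $\Pi(S)$ be the set of nodes $t$ such that $S$ cuts a $t$-pair.

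An upward closed set cuts at most one pair of $m$-vertices and, for each $i$, at most one pair of $a^i$-vertices. It cuts pairs $(x_{u,0},x_{u,i})$ for at most one $u$. By Lemma 8, every stored set therefore satisfies $|\Pi(S)|\le2\kappa+1$.

The input sets cut no pair. A pair cut by $S\cup S'$ or by $S\cap S'$ is cut by $S$ or by $S'$. Now suppose that $\mathit{CPre}_z(S)$ cuts a $t$-pair.

- If the pair is $(a^i_{2t},a^i_{2t+1})$, then $S$ cuts $(m_{2t},m_{2t+1})$. So $t\in\Pi(S)$.
- If the pair is $(x_{u,0},x_{u,i})$, then $u>0$, and the two vertices differ only in their $a^i$-successor. Hence $S$ cuts $(a^i_{2t},a^i_{2t+1})$, and again $t\in\Pi(S)$.
- If the pair is $(m_{2t},m_{2t+1})$, then $S$ contains $x_{t,i}$ for all $i\in I(t)$, but not $x_{t,0}$. So $\Pi(S)$ contains all predecessors of $t$.

During the run on $\Gamma_0$, keep pebbles on the union of the sets $\Pi(S)$ over all stored sets $S$. By the above, each operation amounts to at most one legal placement followed by removals. This is a pebbling of $H$ with at most $(2\kappa+1)K+1$ pebbles.

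If this number is less than $\mathrm{peb}(H,t^*)$, then $t^*$ is never pebbled. Since all input sets and stored sets are upward closed, each of them then contains both or neither of $m_{2t^*}$ and $m_{2t^*+1}$. On such sets, $\mathit{CPre}_z$ gives the same result in both games. By induction the two runs are identical and return the same output, which contradicts Lemma 7. ∎

Lemma 6 and Proposition 3 with $\kappa=6$ give the lower bound.

**Theorem 3.** *For infinitely many $n$ there is a pair $(\mathcal W,\mathit{lift})$ with $11$ priorities and $|\mathcal W|=O(n)$ such that the following holds. Every deterministic one-sided algorithm that computes $S_\top$ on all game graphs with $n$ vertices and out-degree at most $8$ uses $\Omega(n/\log^2n)$ symbolic space. This holds regardless of its number of operations and its non-symbolic memory.*

**Remark 2.** A polynomial lower bound remains if every lift only adds a constant, as in the energy progress measure of [5]. Take $N=w^2$, $g_1(t)=t-1$ and $g_2(t)=t-w$, where these are non-negative. Then $L_1(r)=r+2$ and $L_2(r)=r+2w$ satisfy (2). The DAG contains the $w\times w$ grid, and hence a pyramid with $w$ levels and apex $t^*=N-1$. Such a pyramid needs $\Omega(w)$ pebbles [12]. Proposition 3 shows that one-sided algorithms need $\Omega(\sqrt n)$ sets.

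## 5 Conclusion

On graphs of bounded out-degree, the symbolic space of the black box problem is constant, even with polynomially many symbolic operations. For one-sided algorithms it is linear up to a factor $O(\log^2n)$. Two directions remain for future work. One is to determine the true dependence on the out-degree, as we do not know whether $O(\log\Delta)$ is optimal. The other is to reduce the non-symbolic memory, which our algorithm needs in order to hold the quotient.
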